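# Optimization-Free Diffusion Models for Sparse Gibbs Measures – A Sharp Threshold for the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimization-free diffusion model of Khoo, Oster and Peng expands the score in a sparse set of eigenfunctions, a choice motivated by targets with sparse pair potentials. We determine how far this idea extends. Consider pair potentials bounded by $B$ on graphs with $d$ vertices and maximum degree $\Delta\ge3$, noised by the Ornstein–Uhlenbeck process or by periodic Brownian motion. Clusters of dimension-independent order make the time-integrated score error per coordinate arbitrarily small for all such targets if and only if $(\Delta-1)\tanh B\le1$. Above this threshold we construct targets, from a fixed finite set of smooth potentials, for which clusters of order $cd$ leave an error of at least $cd$. On the torus, so does every choice of $e^{cd}$ Fourier modes, even one adapted to the target and to the time, although the initial score has boundedly many modes per coordinate. We also show that bounded-order clusters succeed at every $B$ on a family of bounded-degree graphs exactly when the family is hyperfinite.

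**Keywords:** Diffusion models, Cluster basis, Lower bounds, Tree uniqueness threshold

## 1 Introduction

A diffusion model noises a target $\rho_0$ into a base distribution $\rho_\infty=\pi^{\otimes d}$, and reverses this process using the score of the law $\rho_t$ at time $t$. We consider two forward dynamics:

- $dx_t=-x_t\,dt+\sqrt2\,dw_t$ on $\mathbb R^d$, with $\pi$ standard Gaussian;
- $dx_t=\sqrt2\,dw_t$ on a product $\mathbb T^d$ of unit circles, with $\pi$ uniform.

Write $h_t=d\rho_t/d\rho_\infty$. The unknown part of the score is $s_t=\nabla\log h_t$, and the error of a model $f$ is
$$\int_0^\infty\|f_t-s_t\|_{L^2(\rho_t)}^2\,dt.\tag{1}$$

Khoo, Oster and Peng [1] expand $s_t$ in eigenfunctions of the backward Kolmogorov operator, which turns the minimization of (1) into a linear system. Their error bound requires $h_0$ to be uniformly close to a constant. In high dimensions they keep only eigenfunctions of few variables, called a *cluster basis*, and argue perturbatively that this suits targets with sparse pair potentials. We therefore study the class $\mathcal P_d(\Delta,B)$ of targets
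$$\rho_0\propto\exp\Big(\sum_{uv\in E(G)}W_{uv}(x_u,x_v)\Big)\rho_\infty,\qquad|W_{uv}|\le B,\tag{2}$$
where $G$ is a graph on $[d]$ of maximum degree at most $\Delta$.

A *$j$-cluster function* is a sum of arbitrary square-integrable functions of at most $j$ coordinates each. We measure approximability by two quantities.

- $\mathcal E_j(\rho_0)$ is the infimum of (1) over fields whose components are $j$-cluster functions.
- $\mathcal S_M(\rho_0)$ is the infimum of (1) over real fields whose components are combinations of at most $M$ eigenfunctions (Hermite products, or modes $e^{ik\cdot x}$). The eigenfunctions may depend on the target, the time and the component.

Lower bounds on these quantities hold for any amount of data and any solver.

### 1.1 Contributions

1. **A sharp threshold.** For $\Delta\ge3$, the ratio $\mathcal E_j/d$ tends to zero as $j\to\infty$, uniformly over $d$ and $\mathcal P_d(\Delta,B)$, if and only if $(\Delta-1)\tanh B\le1$ (Theorem 7).

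2. **An exponential lower bound.** Above the threshold, a fixed finite set of smooth potentials gives targets with $\mathcal E_j\ge cd$ for all $j\le cd$. On the torus these potentials are trigonometric polynomials, so $s_0$ lies exactly in a 2-cluster basis of size $O(d)$. Nevertheless $\mathcal S_M\ge cd$ for all $M\le e^{cd}$ (Theorem 7).

3. **The role of the graph.** On a family of bounded-degree graphs, $\mathcal E_j/d\to0$ uniformly for every $B$ if and only if the family is hyperfinite (Theorem 9). Banded graphs, which match the local basis of [1], are hyperfinite. Our counterexamples are sparse but not banded.

4. **Failure of the sampler.** Above the threshold, on the torus, the reverse SDE driven by the optimal cluster score of order $cd$ can produce a law at total variation distance $1-e^{-cd}$ from the target (Theorem 10). For this statement the potentials depend on $d$.

### 1.2 Related Work

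**Locality of noisy scores:** Gottwald et al. [2] bound the localization error for smooth strongly log-concave targets on graphs of polynomial growth. Hu et al. [3] relate local denoisers to conditional mutual information, and Xi [4] relates them to spatial mixing of the posterior. Zhang and Gopalakrishnan [5] prove that noisy Gibbs states stay approximately Markov at sufficiently high temperature, and give low-temperature counterexamples. Local denoisers on random graphs are studied in [6, 7]. These works concern dependence on a neighborhood in the graph. Cluster functions may combine arbitrary distant coordinates, and our upper and lower bounds meet at one value of $B$.

**Lower bounds for score estimation:** Song [8] and Montanari and Vu [9] obtain hardness under computational assumptions. Unconditionally, Baliga [10] shows that constant integrated error requires $d^{\Theta(\sqrt d)}$ samples on a class of log-concave laws with no sparsity assumption. On that class, polynomials of bounded degree still achieve error $\varepsilon d$. Wang [11] gives polynomial lower bounds for dictionaries chosen without knowledge of a hidden orientation. Low-degree lower bounds for planted problems are developed in [12, 13]. Our Fourier bound is unconditional and exponential, holds at error of order $d$, and allows the modes to depend on the target.

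**Techniques:** The idea of a channel that retains only the parity of the bits held by a site appears in [5]. Local indistinguishability is used as an obstruction to learning in [14], and our entropy gap is related to connected information [15]. The phase gadgets follow Sly [16] and rest on [17]. We connect them by a Gallager code [18] and use a closure argument familiar from proof complexity [19]. Lemma 2 is in the spirit of reverse hypercontractivity for sparse functions [20]. The upper bounds adapt Weitz's recursion [21] and the thermal area law [22].

### 1.3 Organization

Section 2 reduces the lower bounds to an entropy gap. Section 3 constructs targets with a large gap. Section 4 proves the approximation theorems, Section 5 treats the sampler, and Section 6 concludes. Three proofs are placed in the appendices.

## 2 Main Idea – Using Twin Distributions to Bound the Score Error

Let $p_t(x,z)$ be the one-dimensional transition density with respect to $\pi$, and let $P_t$ be the semigroup. For a law $\mu$ put $s^\mu=\nabla\log(d\mu/d\rho_\infty)$, $I(\mu)=\|s^\mu\|^2_{L^2(\mu)}$ and $H(\mu)=\mathrm{KL}(\mu\|\rho_\infty)$. Write $\mu^S$ for the marginal on $S\subset[d]$. We use two standard identities:
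$$\int_a^bI(\mu_t)\,dt=H(\mu_a)-H(\mu_b),\qquad\mathbb E_\mu[s_i^\mu\mid x_S]=s_i^{\mu^S}\quad(i\in S).\tag{3}$$
The first is de Bruijn's identity along the forward dynamics. It holds when $H(\mu_a)<\infty$, with $H(\mu_\infty)=0$.

The linear system for a cluster basis sees only low-order marginals. It therefore cannot distinguish the target from a much flatter law with the same marginals.

Fix $t_0>0$. A *$J$-twin* is a law $\nu$ that agrees with $\rho_{t_0}$ on every set of at most $J$ coordinates. Let $\nu_t$ be its evolution from time $t_0$. The coordinates evolve independently, so the marginals agree for all $t\ge t_0$. The *gap* of the twin is
$$\Gamma=H(\rho_{2t_0})-H(\nu_{2t_0}).$$

**Lemma 1.** *If there is a $J$-twin with gap $\Gamma$, then $\mathcal E_j(\rho_0)\ge\Gamma$ for $1\le j\le J/2$.*

*Proof.* Define
$$Q_\mu(f)=\|f\|_{L^2(\mu)}^2-2\langle f,s^\mu\rangle_{L^2(\mu)}=\|f-s^\mu\|^2_{L^2(\mu)}-I(\mu).$$
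By (3), for a $j$-cluster field $f$ this depends only on the marginals of $\mu$ of order $2j$. Hence, for $t\ge2t_0$,
$$\|f-s_t\|^2_{L^2(\rho_t)}=I(\rho_t)+Q_{\nu_t}(f)\ge I(\rho_t)-I(\nu_t).$$
Integrate over $[2t_0,\infty)$. ∎

A Fourier mode involving more than $J$ coordinates can distinguish the two laws. Its expectation is exponentially small, but an ill-conditioned Gram matrix could amplify it. The next lemma rules this out.

**Lemma 2.** *For $0<t_1<T$ and $\varepsilon>0$ there is a constant $A$, independent of $d$ and of the law $\rho_0$ on $\mathbb T^d$, such that every trigonometric polynomial $f$ with at most $M$ terms satisfies*
$$\|f\|^2_{L^2(\rho_\infty)}\le M^Ae^{\varepsilon d}\,\|f\|^2_{L^2(\rho_t)},\qquad t\in[t_1,T].$$

*Proof.* Write $f=\sum_kc_ke^{ik\cdot x}$ with $\sum|c_k|^2=1$, and define the polynomial
$$g(z)=\sum_{k,k'}c_k\overline{c_{k'}}\,z^{|k-k'|^2}\int e^{i(k-k')\cdot x}\,d\rho_0.$$
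Then $g(0)=1$ and $g(e^{-t})=\|f\|^2_{L^2(\rho_t)}$. On the unit disc, $|g|\le(\sum|c_k|)^2\le M$.

The heat kernel on the circle is positive and continuous. So there is $\delta\in(0,1)$ such that $p_{t'}\le e^\varepsilon p_t$ whenever $t\in[t_1,T]$ and $t'\in[t,t+\delta]$. Thus $|g|\le e^{\varepsilon d}g(e^{-t})$ on the segment $[e^{-t-\delta},e^{-t}]$.

Let $\omega$ be the harmonic measure of this segment in the slit disc, seen from $0$. Subharmonicity of $\log|g|$ gives
$$1\le\big(e^{\varepsilon d}g(e^{-t})\big)^\omega M^{1-\omega}.$$
Each such segment contains one of finitely many fixed nondegenerate segments, so $\omega\ge\omega_0>0$. Take $A=1/\omega_0$. ∎

**Lemma 3.** *For $t_0,\gamma,\alpha>0$ there is $c>0$ such that the following holds on $\mathbb T^d$ for large $d$. If there is a $\gamma d$-twin with gap at least $\alpha d$, then $\mathcal S_M(\rho_0)\ge\alpha d/2$ for all $M\le e^{cd}$.*

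*Proof.* Choose $T>2t_0$ with $\log\|p_T\|_\infty\le\alpha/4$, so that $H(\rho_T)\le\alpha d/4$. Take $A$ from Lemma 2 with $t_1=2t_0$ and $\varepsilon=\gamma t_0/8$, and put $c=\varepsilon/(A+1)$. Below, constants $C$ depend only on $t_0$.

Fix $t\in[2t_0,T]$, a component $i$, and a real $f=\sum c_ke^{ik\cdot x}$ with at most $M$ terms. Its contribution to $Q_\mu$ is $Q^i_\mu(f)=\int(f^2+2\partial_if)\,d\mu$. We claim that
$$Q^i_{\rho_t}(f)\ge-\|s_i^{\nu_t}\|^2_{L^2(\nu_t)}-Ce^{-\gamma t_0d/4}.\tag{4}$$
We may assume that the left side is negative. Then
$$\|f\|_{L^2(\rho_t)}\le2\|s_{t,i}\|_\infty\le2\|\partial\log p_{t_0}\|_\infty,$$
and Lemma 2 gives $(\sum|c_k|)^2\le CM^{A+1}e^{\varepsilon d}\le Ce^{\gamma t_0d/4}$.

The Fourier coefficient of $\rho_t-\nu_t$ at $k$ vanishes unless $k$ has more than $\gamma d$ nonzero entries. In that case its modulus is at most $2e^{-t_0|k|^2}\le Ce^{-\gamma t_0d/2}/(1+|k|)$. Therefore $|Q^i_{\rho_t}(f)-Q^i_{\nu_t}(f)|\le Ce^{-\gamma t_0d/4}$, which proves (4).

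Sum (4) over $i$ and integrate over $[2t_0,T]$. By (3), the error (1) is at least $\Gamma-H(\rho_T)-o(1)$. ∎

## 3 Details of the Construction

### 3.1 Hidden Models

A *hidden model* with parameters $(\Delta,B,m)$ consists of the following data.

- A graph on the sites $[d]$, of maximum degree at most $\Delta$.
- A finite set of bits, partitioned in two ways: among the sites, and into *gadgets*. Each site and each gadget has at most $m$ bits. The bits of site $v$ form its *label* $y_v\in\mathbb F_2^{m_v}$.
- For each edge, a potential $w_{uv}(y_u,y_v)\in[-B,B]$ that involves bits of only one gadget.
- For each site, a surjective linear map $A_v:\mathbb F_2^{m_v}\to\mathbb F_2^{n_v}$. We call $b_v=A_vy_v$ the *visible part* of the label.

The gadgets are independent under the law $\mu\propto\exp\sum w_{uv}$. Writing $\mathrm{Ent}$ for Shannon entropy, let
$$D=\log2\sum_vn_v-\mathrm{Ent}(b).$$

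For $R\subset[d]$, a *relation* is a vector $\lambda=(\lambda_v)_{v\notin R}$, with $\lambda_v\in\mathbb F_2^{n_v}$, such that $\mathbb E_\mu[(-1)^{\lambda\cdot b}\mid y_R]$ is not identically zero. Let $\Lambda_J(R)$ be the span of the relations supported on at most $J$ sites, and let $\kappa_J(R)$ be its dimension.

Thus $D$ measures all the structure in the visible bits. The number $\kappa_J(R)$ bounds the part that $J$ sites can detect once the labels on $R$ are revealed.

### 3.2 Storing Hidden Bits in Fine Digits

Let $\xi(x)\in[0,1)$ be the distribution function of $\pi$. A *cell of generation $k$* is a set on which the first $k$ binary digits of $\xi$ are fixed.

Fix $K\ge m$ and $\eta\in(0,1/2)$. Complete $A_v$ to an invertible matrix, so that $y_v$ is described by $b_v$ and $m_v-n_v$ further bits. Define $y_v(x)$ by reading $b_v$ from digits $1,\dots,n_v$ of $\xi(x)$, and the further bits from digits $K+1,\dots,K+m_v-n_v$. Call $x$ *central* if the fractional part of $2^{K+m}\xi(x)$ lies in $[\eta,1-\eta]$. Under $\pi$, centrality is independent of the first $K+m$ digits.

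A target (2) on the same graph is a *$(K,\eta)$-encoding* if
$$|W_{uv}(x_u,x_v)-w_{uv}(y_u(x_u),y_v(x_v))|\le\eta\quad\text{whenever $x_u$ and $x_v$ are central.}$$
The step functions $w_{uv}(y_u(x_u),y_v(x_v))$ give one encoding. A smooth encoding results from multiplying them by $\chi(x_u)\chi(x_v)$, where $\chi$ is a smooth $[0,1]$-valued function that equals one at central points and vanishes near the ends of the cells of generation $K+m$. On the torus, Fejér means of these smooth potentials give an encoding by trigonometric polynomials, still bounded by $B$. In each case a finite set of potentials $w$ yields a finite set of potentials $W$.

**Proposition 4.** *Given $\Delta,B,m$ and $\varepsilon\in(0,1)$, there are $t_0,\eta,K$ with the following property. For every hidden model with these parameters, every $(K,\eta)$-encoding and every $J$, there are a random set $R\subset[d]$ and a $J$-twin such that*
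$$\mathbb P(U\subset R)\le\varepsilon^{|U|}\ \text{ for all }U\subset[d],\qquad\Gamma\ge D-\log2\cdot\mathbb E\,\kappa_J(R)-2\varepsilon d.$$

*Proof.* Let $(X_t)$ be the forward process, and put $X=X_0$ and $Z=X_{t_0}$. Given the other coordinates, $X_v$ has density at most $C_0=e^{2B\Delta}$ with respect to $\pi$.

*Step 1: parameters.* Choose $\delta\in(0,1/4)$ with $h_2(2\delta)+2\delta m\log2\le\varepsilon$, where $h_2$ is the binary entropy. Choose $t_0$ so small that, for the stationary one-dimensional process, the first $m$ digits at times $0$ and $2t_0$ differ with probability at most $\delta/C_0$. We will take $\eta$ small in terms of these choices.

Let $q_K(x,z)$ be the infimum of $p_{t_0}(\cdot,z)$ over the cell of generation $K$ containing $x$. Then $q_K\uparrow p_{t_0}$ as $K\to\infty$. Given $\eta$, choose $K\ge m$ so that $\int q_K(x,z)\,\pi(dz)$ has average at least $1-\eta$ on each cell of generation $m$.

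Multiply $q_K$ by a constant on each such cell to make this average exactly $1-\eta$, and call the result $q$. It satisfies $q\le p_{t_0}$, and it depends on $x$ only through the first $K$ digits.

*Step 2: the set $R$.* Given $(X,Z)$, use independent uniform variables to mark sites and edges.

- Site $v$ is *good* with probability $q(X_v,Z_v)/p_{t_0}(X_v,Z_v)$.
- Edge $uv$ is *good* with probability $e^{w_{uv}-W_{uv}-\eta}\in[e^{-2\eta},1]$ if $X_u$ and $X_v$ are central. Otherwise it is bad.

Let $R$ consist of the bad sites and the endpoints of the bad edges.

If $v\in R$, one of at most $2\Delta+2$ events occurs: $v$ is bad, a site within distance one of $v$ is not central, or the uniform variable of an edge at $v$ exceeds $e^{-2\eta}$. Each event concerns a single site or edge. Its probability is at most $2C_0\eta$, even conditionally on the variables attached to all other sites and edges. Every set $U$ contains at least $|U|/(\Delta^2+1)$ sites at mutual distance at least three. Hence, for small $\eta$,
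$$\mathbb P(U\subset R)\le\eta_1^{|U|},\qquad\eta_1=\big(4(\Delta+1)C_0\eta\big)^{1/(\Delta^2+1)}.$$
We require $\eta_1\le\min(\varepsilon,\delta/m^2)$.

*Step 3: the conditional law.* Let $\Theta$ consist of all the marks and of $(X_R,Z_R)$. Every site outside $R$ is good, and so is every edge at such a site. Given $\Theta$, the density of $(X_v,Z_v)_{v\notin R}$ is therefore proportional to
$$\exp\Big(\sum w_{uv}\Big)\prod_{v\notin R}q(x_v,z_v),$$
multiplied by indicators of centrality.

Integrate out everything except the labels and the $z_v$. The labels outside $R$ then have law $\mu(\cdot\mid y_R)$. Given these labels, the $Z_v$ with $v\notin R$ are independent, with densities
$$\bar q_v(b_v,z)=(1-\eta)^{-1}\,\mathbb E_{x\sim\pi}\big[q(x,z)\mid b_v(x)=b_v\big].$$
Indeed, $q$ ignores the digits after the $K$-th, and $\bar q_v(b_v,\cdot)$ integrates to one by Step 1. Since $q\le p_{t_0}$, the average of $\bar q_v(b_v,z)$ over $b_v$ is at most $(1-\eta)^{-1}$.

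*Step 4: the twin.* Given $\Theta$, add to $(b_v)_{v\notin R}$ an independent uniform element of $\Lambda_J(R)^\perp$, and call the result $b'$. Draw $Z'_v$ independently from $\bar q_v(b'_v,\cdot)$ for $v\notin R$, and set $Z'_R=Z_R$. Let $\nu$ be the law of $Z'$.

Passing from $b$ to $b'$ preserves the conditional means of the characters in $\Lambda_J(R)$ and sets the others to zero. A character on at most $J$ sites either belongs to $\Lambda_J(R)$ or already had conditional mean zero. So $\nu$ is a $J$-twin.

By Fourier inversion, the conditional density of $b'$ with respect to the uniform law is at most $2^{\kappa_J(R)}$. The conditional density of $(Z'_v)_{v\notin R}$ is then at most $2^{\kappa_J(R)}(1-\eta)^{-d}$, and the diffusion preserves this bound. Put $F(z)=\mathrm{KL}(p_{t_0}(z,\cdot)\pi\,\|\,\pi)$. Convexity of $H$ gives
$$H(\nu_{2t_0})\le\log2\cdot\mathbb E\,\kappa_J(R)-d\log(1-\eta)+\sum_v\mathbb E\big[1_{v\in R}F(Z_v)\big].$$
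The function $F$ is constant on the circle and quadratic on the line. Each term of the last sum is at most $(C_0\eta_1)^{1/2}\|F\|_{L^2(\pi)}$. For small $\eta$ we obtain
$$H(\nu_{2t_0})\le\log2\cdot\mathbb E\,\kappa_J(R)+\varepsilon d.\tag{5}$$

*Step 5: entropy of the target.* Resample independently, from its law under $\mu$, every gadget that has a bit at a site of $R$. By Step 3, the resulting labels $y^*$ have law $\mu$. A given label changes with probability at most $m^2\eta_1\le\delta$.

Let $b''$ be the visible digits of $X_{2t_0}$. By Step 1, $\mathbb P(b''_v\ne A_vy_v^*)\le2\delta$. Fano's inequality, applied at each site, gives $\mathrm{Ent}(b'')\le\mathrm{Ent}_\mu(b)+\varepsilon d$. By data processing, $H(\rho_{2t_0})\ge D-\varepsilon d$. Subtract (5). ∎

### 3.3 Reaching the Threshold: Using Ising Gadgets

Throughout this subsection, $(\Delta-1)\tanh B>1$. The Ising measure of a graph is proportional to $\exp(B\sum_{uv}\sigma_u\sigma_v)$, with $\sigma_v=\pm1$. Let $\bar\sigma$ be the average spin.

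We use the following consequence of Montanari, Mossel and Sly [17, Theorems 2.4(II) and 2.5, Lemma 4.1], applied to locally tree-like regular edge expanders:

> There are $\sigma_0>0$ and $\Delta$-regular graphs of diverging size whose Ising measures satisfy $\mathbb P(|\bar\sigma|\ge\sigma_0)\to1$.

**Lemma 5.** *There is $a>0$ with the following property. For every $L$ there are a finite graph of maximum degree at most $\Delta$ with $L$ marked leaves, and a function $\phi(\sigma)\in\{\pm1\}$, such that $\mathbb E[\phi\,\sigma_v]\ge a$ under the Ising measure for each marked leaf $v$.*

*Proof.* Put $a_0=e^{-2B}\sigma_0/2$ and $\ell=\lceil2L/a_0\rceil$. In one of the graphs above, let $\phi=\operatorname{sign}\bar\sigma$, with $\operatorname{sign}0=1$. Draw independent uniform directed edges $(u_k,v_k)$ for $k\le\ell$.

Given $\sigma$, let $z\in[e^{-B},e^B]$ be the average of $e^{-B\sigma_u\sigma_v}$ over the edges. The average of $\sigma_ue^{-B\sigma_u\sigma_v}=\sigma_u\cosh B-\sigma_v\sinh B$ is $e^{-B}\bar\sigma$. Hence
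$$\mathbb E\Big[\Big(\frac1\ell\sum_k\phi\,\sigma_{u_k}-a_0\Big)\prod_ke^{-B\sigma_{u_k}\sigma_{v_k}}\Big]=\mathbb E\big[z^{\ell-1}(e^{-B}|\bar\sigma|-a_0z)\big].$$
The right side has positive lower limit as the graph grows. The integrand on the left is bounded, and the $\ell$ edges are disjoint with probability tending to one. So the expectation over $\sigma$ is positive for some graph and some fixed disjoint edges.

Delete these edges, which tilts the Ising measure by exactly the product above. The average of the numbers $\mathbb E[\phi\,\sigma_{u_k}]$ now exceeds $a_0$, so at least $L$ of them are at least $a_0/2$. Attach a leaf to each of $L$ such vertices. This leaves the law of the old spins unchanged, and the lemma follows with $a=\frac12a_0\tanh B$. ∎

**Lemma 6.** *There are $m$ and $\gamma,\alpha>0$ such that for every large $d$ some hidden model with parameters $(\Delta,B,m)$ and $w_{uv}\in\{\pm B\}$ has the following properties.*

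1. *$\kappa_{\gamma d}(R)\le|R|/\gamma$ for every $R\subset[d]$.*
2. *Some set $\mathcal A$ of visible strings has uniform probability at most $e^{-\alpha d}$ and $\mu$-probability at least $1-e^{-\alpha d}$. Consequently $D\ge\alpha d/2$.*

*Proof.* Fix $L\ge48a^{-6}$, and let $N$ be a large multiple of $L$. Take three independent uniform partitions of $[N]$ into blocks of size $L$. There are $g=3N/L$ blocks in all.

*Expansion.* Let $s\le N/L$ and $u=\lfloor7s/4\rfloor$. The probability that some set of size $s$ meets at most $u$ blocks is at most
$$\binom Ns\binom gu(u/g)^{3s}\le\big(e^3L^{5/4}(s/N)^{1/4}\big)^s.$$
For a small $\gamma_0=\gamma_0(L)$, the sum over $1\le s\le\gamma_0N$ is less than one. Fix partitions in which every set of size $1\le s\le\gamma_0N$ meets more than $7s/4$ blocks. Such a set has $3s$ incidences with blocks, so it meets more than $s/2$ blocks exactly once.

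*The model.* Assign to each block a copy of the graph from Lemma 5, with its marked leaves indexed by the elements of the block. The spins of one copy, viewed as bits, form a gadget. The edge potentials are $B\sigma_u\sigma_v$.

For each $v\in[N]$, merge the three leaves indexed by $v$ into a single site. This site keeps all three bits, and its visible part is their parity. Its degree is three. Every other vertex becomes a site with one bit and no visible part.

Take the largest $N$ for which there are at most $d$ sites, and add isolated sites without bits to reach $d$. Then $N$ is at least a constant multiple of $d$.

*Property 1.* A relation is a subset of $[N]\setminus R$. Call a gadget *touched* if it has a bit at a site of $R$. At most $3|R|$ gadgets are touched. Flipping all spins of an untouched gadget preserves $\mu(\cdot\mid y_R)$, so every relation meets its block an even number of times.

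Let $U$ be a union of relations with $|U|\le\gamma_0N$. A block met exactly once by $U$ is met exactly once by one of these relations, so its gadget is touched. Thus $|U|\le6|R|$.

If $6|R|\le\gamma_0N/2$, add the relations of size at most $\gamma_0N/2$ one at a time. Each new union has size at most $\gamma_0N$, and hence at most $6|R|$. So $\kappa_{\gamma_0N/2}(R)\le6|R|$. Otherwise $\kappa_{\gamma_0N/2}(R)\le N\le12|R|/\gamma_0$.

*Property 2.* Let $v_1,v_2,v_3$ be the blocks containing $v$. Let $\mathcal A$ be the set of strings $b$ for which some $\phi\in\{\pm1\}^g$ satisfies
$$\sum_{v\in[N]}(-1)^{b_v}\phi_{v_1}\phi_{v_2}\phi_{v_3}\ge a^3N/2.$$
By Hoeffding's inequality, $\mathcal A$ has uniform probability at most $2^ge^{-a^6N/8}\le e^{-a^6N/16}$.

Under $\mu$, take for $\phi$ the functions from Lemma 5. By independence of the gadgets, the sum has mean at least $a^3N$. Changing one gadget changes it by at most $2L$, so McDiarmid's inequality gives $\mu(\mathcal A^c)\le e^{-a^6N/(24L)}$. Finally, data processing gives $D\ge\mu(\mathcal A)\,\alpha d-\log2$. ∎

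## 4 Error Estimation on Both Sides of the Threshold

**Theorem 7.** *Let $\Delta\ge3$ and $B>0$, and consider either forward dynamics.*

*(a) If $(\Delta-1)\tanh B\le1$, then*
$$\lim_{j\to\infty}\ \sup_d\ \sup_{\rho_0\in\mathcal P_d(\Delta,B)}\mathcal E_j(\rho_0)/d=0.$$
*If the potentials are restricted to a fixed finite set, the same holds for $\mathcal S_M$ as $M\to\infty$.*

*(b) If $(\Delta-1)\tanh B>1$, there are $c>0$ and a finite set of smooth potentials such that, for every large $d$, some $\rho_0\in\mathcal P_d(\Delta,B)$ with these potentials satisfies*
$$\mathcal E_j(\rho_0)\ge cd\qquad\text{for all }j\le cd.$$
*On the torus the potentials are trigonometric polynomials, and moreover*
$$\mathcal S_M(\rho_0)\ge cd\qquad\text{for all }M\le e^{cd}.$$
*The same bounds hold for a target with step-function potentials whose one-site marginals all equal $\pi$.*

For the last target, the product of the marginals is $\rho_\infty$ itself. Using this mean-field approximation as the base distribution therefore changes nothing. In the Gaussian case, part (b) rules out every downward closed set of at most $2^{cd}$ Hermite multi-indices, since each index in such a set involves at most $cd$ coordinates.

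For part (a) we need a form of correlation decay that holds on arbitrary state spaces. A *spin system* is a law of the form (2), with $\rho_\infty$ replaced by any product of one-site measures. Put
$$\theta_0=(\Delta-1)B,\qquad\theta_{\ell+1}=(\Delta-1)\operatorname{artanh}(\tanh B\tanh\theta_\ell),$$
and write $\operatorname{osc}=\sup-\inf$.

**Lemma 8.** *Let $\mu,\tilde\mu$ be spin systems on the same graph of maximum degree at most $\Delta$, with the same one-site measures and with potentials bounded by $B$. Let $v$ have degree at most $\Delta-1$. If the potentials agree on every edge with an endpoint at distance less than $\ell$ from $v$, then the marginals at $v$ satisfy $\operatorname{osc}\log(d\mu^v/d\tilde\mu^v)\le4\theta_\ell$.*

The proof is in Appendix A.

*Proof of Theorem 7.* (a) Strict convexity of $\operatorname{artanh}$ gives $\operatorname{artanh}(\tanh B\tanh\theta)<\theta\tanh B$ for $\theta>0$. So $\theta_\ell$ decreases, and its limit must be the fixed point $0$.

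Fix a site $i$ and $\ell\ge1$. Set to zero the potentials of all edges not contained in the ball of radius $\ell+1$ about $i$. Let $\tilde s_{t,i}$ be the $i$-th score component of the resulting target. It depends on at most $j=\Delta^{\ell+2}$ coordinates.

For values $\zeta=(\zeta_u)_{u\sim i}$ of the neighbors of $i$, put
$$k_\zeta=\exp\sum_{u\sim i}W_{iu}(\cdot,\zeta_u),\qquad\psi(t,x_i,\zeta)=\partial\log P_tk_\zeta(x_i).$$
Let $\mathfrak m$ be the law of $\zeta$ in the spin system on $G-i$ with one-site measures $p_t(x_v,\cdot)\pi$. As a function of $x_i$, the density $h_t(x)$ is proportional to $\int P_tk_\zeta(x_i)\,\mathfrak m(d\zeta)$.

Thus $s_{t,i}(x)$ is the mean of $\psi$ under the law proportional to $P_tk_\zeta(x_i)\,\mathfrak m(d\zeta)$. This is the conditional law of the initial neighbor values given $X_t=x$. The same formula gives $\tilde s_{t,i}$, with the corresponding measure $\tilde{\mathfrak m}$.

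Reveal the neighbors one at a time, absorb the revealed values into the one-site measures, and apply Lemma 8 at each step. This gives $|\log(d\tilde{\mathfrak m}/d\mathfrak m)|\le4\Delta\theta_\ell$. Reweighting at most doubles this bound, so
$$|s_{t,i}(x)-\tilde s_{t,i}(x)|\le(e^{8\Delta\theta_\ell}-1)\,\mathbb E\big[\,|\psi|\mid X_t=x\big].$$
Given $\zeta$, the $i$-th coordinate is a one-dimensional diffusion with relative score $\psi$ and initial density at most $e^{2B\Delta}$. By (3), $\int_0^\infty\mathbb E\psi^2\,dt\le2B\Delta$. Summing over $i$ gives
$$\mathcal E_j(\rho_0)\le2B\Delta\,(e^{8\Delta\theta_\ell}-1)^2\,d.$$

If the potentials come from a finite set, there are only finitely many functions $\tilde s_{\cdot,i}$ up to relabeling of coordinates. Each lies in $L^2(dt\otimes\pi^{\otimes j})$, by (3) and because the density of the truncated target is bounded below. Their eigenfunction expansions therefore converge in this space at a common rate. Marginals of $\rho_t$ on $j$ coordinates have density at most $e^{2B\Delta j}$, so the claim for $\mathcal S_M$ follows.

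(b) Apply Proposition 4 to the model of Lemma 6, with $J=\gamma d$ and with $\varepsilon$ so small that $2\varepsilon+\varepsilon/\gamma\le\alpha/4$. The parameters $t_0,\eta,K$ do not depend on $d$. Since $\mathbb E|R|\le\varepsilon d$, every encoding has a $\gamma d$-twin with gap at least $\alpha d/4$. Lemmas 1 and 3 give the lower bounds, and Section 3.2 supplies encodings of each required type.

In the step-function encoding the labels have law $\mu$. The bits of one site belong to different gadgets, and each gadget is symmetric under a global flip. So every label is uniform, and every one-site marginal is $\pi$. ∎

Strong interactions can still be handled if the graph is restricted. Let $\operatorname{cut}_j(G)$ be the least number of edges whose deletion leaves components with at most $j$ vertices. A family of graphs is *hyperfinite* if $\operatorname{cut}_j(G)/|V(G)|\to0$ uniformly over the family as $j\to\infty$.

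**Theorem 9.** *Let $\Delta\ge3$, and consider either forward dynamics.*

*(a) Every target (2) satisfies $\mathcal E_j(\rho_0)\le2B\operatorname{cut}_j(G)$.*

*(b) For every $\tau\in(0,1)$ there are $B$ and a finite set of smooth potentials bounded by $B$ with the following property. If $G$ has $d$ vertices, maximum degree at most $\Delta$, and $\operatorname{cut}_{2j}(G)\ge\tau d$, then some target on $G$ with these potentials has $\mathcal E_j(\rho_0)\ge d$.*

*Hence, on a family of bounded-degree graphs, $\mathcal E_j/d\to0$ uniformly over the targets (2) for every fixed $B$ if and only if the family is hyperfinite.*

The proof is in Appendix B. For graphs of bandwidth $d_{\mathrm b}$, part (a) gives $\mathcal E_j/d\le Bd_{\mathrm b}(d_{\mathrm b}+1)/j$ for every $B$.

## 5 Consequence for the Generated Samples

A large score error does not by itself imply poor samples. We now show that the sampler can also fail. In this section the frequencies of the potentials grow with $d$.

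**Theorem 10.** *Let $\Delta\ge3$ and $(\Delta-1)\tanh B>1$. There is $c>0$ such that, for every large $d$, some $\rho_0\in\mathcal P_d(\Delta,B)$ on $\mathbb T^d$ with trigonometric polynomial potentials has the following property. For $1\le j\le cd$, let $f_t$ be the $L^2(\rho_t)$-projection of $s_t$ onto the space of all $j$-cluster fields. For every $T>0$, the solution of*
$$d\tilde x_r=2f_{T-r}(\tilde x_r)\,dr+\sqrt2\,dw_r,\qquad\tilde x_0\sim\rho_\infty,$$
*satisfies $\mathrm{TV}(\mathrm{law}(\tilde x_T),\rho_0)\ge1-e^{-cd}$.*

We need to control the projection where $\rho_t$ is small. The next lemma, proved in Appendix C, does this.

**Lemma 11.** *Suppose $\Lambda^{-1}\le d\rho/d\rho_\infty\le\Lambda$. Every $j$-cluster function $f$ satisfies*
$$\|f\|_\infty\le C(d,\Lambda)\max_{|S|\le j}\big\|\mathbb E_\rho[f\mid x_S]\big\|_\infty.$$

*Proof of Theorem 10.* Fix $d$ and $j$ with $j+1\le\gamma d$. Take trigonometric encodings of the model of Lemma 6, and let $K\to\infty$ and $\eta\to0$. Their total variation distance from the corresponding step-function encodings tends to zero. All the densities $h_t$ lie in $[\Lambda^{-1},\Lambda]$, where $\Lambda=e^{B\Delta d}$.

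The normal equations for the projection read $\mathbb E[f_{t,i}\mid x_S]=\mathbb E[s_{t,i}\mid x_S]$ for $|S|\le j$. Together with (3) and Lemma 11, they give
$$\|f_t\|_\infty\le C(d,\Lambda)\max_{|S|\le j+1}\|\nabla h_t^S\|_\infty,$$
where $h_t^S$ is the density of $\rho_t^S$. The right side is at most a constant multiple of $\|\partial p_t(0,\cdot)\|_{L^1(\pi)}$. This function is $O(t^{-1/2})$ near zero and decays exponentially, so it is integrable. In particular, the SDE has a unique weak solution up to time $T$.

Since $\kappa_{\gamma d}(\emptyset)=0$, any $j+1$ visible bits are independent and uniform under $\mu$. In the step-function encoding, the first $K$ digits of any $j+1$ coordinates are therefore uniform. So $\rho_0^S$ converges weakly to the uniform law for $|S|\le j+1$, and $\|\nabla h_t^S\|_\infty\to0$ for each $t>0$. By dominated convergence,
$$\int_0^\infty\|f_t\|_\infty\,dt\to0.$$

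Thus $\tilde x_T$ is within $o(1)$ of the uniformly distributed point $\tilde x_0+\sqrt2\,w_T$, uniformly in $T$. Its visible string lies in $\mathcal A$ with probability at most $e^{-\alpha d}+o(1)$. Under $\rho_0$ this probability is at least $1-e^{-\alpha d}-o(1)$. For large $K$ and small $\eta$, the distance is at least $1-3e^{-\alpha d}$ for each of the finitely many values of $j$. ∎

## 6 Conclusion

Sparsity of a pair potential does not by itself remove the curse of dimensionality from an eigenfunction expansion of the score. Uniform approximation by bounded-order clusters holds on all graphs of degree at most $\Delta$ exactly up to the tree uniqueness threshold. It holds at all interaction strengths exactly on the hyperfinite bounded-degree families.

The constants in the lower bounds are not optimized, and the potentials oscillate on a fine scale, which in Theorem 7 is independent of $d$. We do not know whether Theorem 10 holds with a fixed finite set of potentials, or whether the exponential bound extends to Hermite index sets that are not downward closed.

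## Appendix A Proof of Lemma 8

We use Karamata's inequality [23]. If $f,g>0$ satisfy $\operatorname{osc}\log f\le4a$ and $\operatorname{osc}\log g\le4b$, then under any probability measure
$$\Big|\log\frac{\mathbb E[fg]}{\mathbb Ef\,\mathbb Eg}\Big|\le2\log\frac{\cosh(a+b)}{\cosh(a-b)}=4\operatorname{artanh}(\tanh a\tanh b).\tag{6}$$

For $\ell=0$, the log-density of each marginal with respect to the one-site measure has oscillation at most $2B(\Delta-1)$. This gives the claim.

Assume the claim for $\ell$ and the hypothesis for $\ell+1$. Let $u_1,\dots,u_n$ be the neighbors of $v$, where $n\le\Delta-1$. Fix two values $z,z'$ of the spin at $v$.

Let $\mu_k$ be the system on $G-v$ in which the one-site measure at $u_r$ is multiplied by $e^{W_{vu_r}(z,\cdot)}$ for $r<k$, and by $e^{W_{vu_r}(z',\cdot)}$ for $r\ge k$. Define $\tilde\mu_k$ in the same way from $\tilde\mu$. Put
$$f_k=\exp\big(W_{vu_k}(z,\cdot)-W_{vu_k}(z',\cdot)\big),$$
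so that $\operatorname{osc}\log f_k\le4B$. Telescoping the partition functions gives
$$\log\frac{d\mu^v}{d\tilde\mu^v}(z)-\log\frac{d\mu^v}{d\tilde\mu^v}(z')=\sum_{k=1}^n\log\frac{\mathbb E_{\mu_k}f_k}{\mathbb E_{\tilde\mu_k}f_k}.$$
The vertex $u_k$ has degree at most $\Delta-1$ in $G-v$, and the induction hypothesis applies to $\mu_k,\tilde\mu_k$ there. Use (6) with $g$ equal to the ratio of their marginals at $u_k$. Each summand is at most $4\operatorname{artanh}(\tanh B\tanh\theta_\ell)$, so the sum is at most $4\theta_{\ell+1}$. ∎

## Appendix B Proof of Theorem 9

(a) Let $S$ range over the components left by an optimal cut, and use the score of $\rho_t^S$ on the coordinates in $S$. By (3), the error at time $t$ is $I(\rho_t)-\sum_SI(\rho_t^S)$. Its integral is
$$H(\rho_0)-\sum_SH(\rho_0^S)=\mathrm{KL}\Big(\rho_0\,\Big\|\bigotimes_S\rho_0^S\Big)\le\mathrm{KL}(\rho_0\|\rho'),$$
where $\rho'$ is any product measure over the components. Take for $\rho'$ the target with the cut edges removed. Then $\log(d\rho_0/d\rho')\le2B\operatorname{cut}_j(G)$.

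(b) *An expanding subgraph.* Repeatedly remove a nonempty set $S$ with $|S|\le2j$ that has fewer than $\tau|S|/2$ edges to the remaining vertices. Let $G'$ be the induced subgraph left at the end, with $d'$ vertices and edge set $E'$. Then $\tau d\le\operatorname{cut}_{2j}(G)\le\tau d/2+\Delta d'/2$, so $d'\ge\tau d/\Delta$. In $G'$, every set with $|S|\le2j$ has edge boundary $|\partial S|\ge\tau|S|/2$. Give zero potential to all edges outside $G'$. From now on, degrees refer to $G'$.

*The hidden model.* Take a large even integer $r$, and put $k=\lfloor r\tau/8\rfloor$. Each edge $e=uv$ of $G'$ is a gadget consisting of two vectors $y_{u,e},y_{v,e}\in\mathbb F_2^r$. Its potential is $B$ if they agree and $-B$ otherwise. Choose $B$ so large that a gadget has entropy at most $(r+1)\log2$.

Here $m_v=r\deg v$. Put $n_v=\frac r2\deg v+k$, and let the row spaces of the $A_v$ be independent uniform subspaces of dimension $n_v$. For every outcome,
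$$D\ge(kd'-|E'|)\log2\ge(k\tau/\Delta-\Delta/2)\,d\log2.$$
For each outcome, apply Proposition 4 to a smooth encoding, with $J=2j$ and with $\varepsilon$ so small that $(1+2^{r\Delta}\varepsilon)^\Delta\le2$.

*Counting relations.* Identify a relation $\lambda$ with the vectors $z_v=A_v^{\mathsf T}\lambda_v$. Adding the same vector to $y_{u,e}$ and $y_{v,e}$ preserves $\mu$. So $z$ is *consistent*, by which we mean that:

- $z$ vanishes on $R$;
- each $z_v$ lies in the row space of $A_v$;
- $z_{u,e}=z_{v,e}$ for every edge $e=uv$ with both ends outside $R$.

The restriction of a consistent vector to a connected component of its support is consistent. Hence $\kappa_{2j}(R)$ is at most the number of consistent vectors with nonempty connected support of size at most $2j$.

Fix such a support $S$, and let $E(S)$ be the set of edges inside it. Let $U$ be the set of $v\notin S$ for which $z_{u,e}\ne0$ on some edge $e=uv$. Consistency forces $U\subset R$. Given $S$ and $U$, there are at most $2^{r|E(S)|+r\Delta|U|}$ candidates for $z$. A fixed candidate lies in all the row spaces with probability at most
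$$2^{-\sum_{v\in S}(m_v-n_v)}=2^{-r|E(S)|-r|\partial S|/2+k|S|}\le2^{-r|E(S)|-k|S|}.$$
Whatever the row spaces are, the event $U\subset R$ has probability at most $\varepsilon^{|U|}$. There are at most $d(e\Delta)^s$ connected sets of size $s$. Averaging over both sources of randomness gives
$$\mathbb E\,\kappa_{2j}(R)\le\sum_S2^{-k|S|}(1+2^{r\Delta}\varepsilon)^{\Delta|S|}\le d\sum_{s\ge1}(2e\Delta2^{-k})^s\le d,$$
provided $2^k\ge4e\Delta$.

For some choice of row spaces, the gap is therefore at least $(k\tau/\Delta-\Delta/2-1)\,d\log2-2\varepsilon d$. This exceeds $d$ when $r$ is large in terms of $\Delta$ and $\tau$. Lemma 1 completes the proof. ∎

## Appendix C Proof of Lemma 11

Normalize the maximum on the right side to be at most one. Constants $C$ depend only on $d$ and $\Lambda$. Let $f=\sum_{|S|\le j}f_S$ be the orthogonal ANOVA decomposition under $\rho_\infty$, and let $E_i$ denote integration of coordinate $i$ against $\pi$.

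We show by induction on $|U|\le j$ that the sections $f(x_U,\cdot)$ have $L^2$ norm at most $C$ for almost every $x_U$. On sections, the norms given by the product measure and by $\rho(\cdot\mid x_U)$ are equivalent up to a factor $C$.

Put
$$g=\sum_{S\supset U}f_S=\prod_{i\in U}(1-E_i)f.$$
Then $f-g$ is a signed sum of averages of $f$ over nonempty subsets of $U$. By Jensen's inequality and the induction hypothesis, its sections have norm at most $C$. For $U=\emptyset$ it vanishes.

The sections $f_S(x_U,\cdot)$ with $S\supset U$ are orthogonal under the product measure. In $L^2(\rho(\cdot\mid x_U))$ we therefore have
$$\langle f,g\rangle=\sum_{S\supset U}\big\langle\mathbb E_\rho[f\mid x_S],f_S\big\rangle\le\sum_{S\supset U}\|f_S\|\le C\|g\|.$$
Hence $\|g\|^2=\langle f,g\rangle-\langle f-g,g\rangle\le C\|g\|$. This gives $\|g\|\le C$ and completes the induction.

Finally, $f_U(x_U)$ is the mean of $g(x_U,\cdot)$ under the product measure, so $|f_U|\le C$. Sum over $U$. ∎
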